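\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ex}{\operatorname*{\mathbb{E}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Supp}{\operatorname{Supp}}
\newcommand{\dist}{\mathbf{d}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ol}{\overline}
\newcommand{\sm}{\setminus}
\newcommand{\se}{\subseteq}
\newcommand{\eps}{\varepsilon}
\newcommand{\fail}{\mathsf{fail}}
\newcommand{\miss}{\mathsf{miss}}

\title{Multi-Party Poisoning at the Honest-Majority Threshold:\\
Tight Round Bounds for Coin Flipping and Leader Election}
\author{Claude}
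\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many rounds an honest majority needs in order to keep the outcome of a broadcast protocol out of an adversary's hands. Suppose that $(1-\delta)m/2$ of $m$ parties may be statically corrupted. We prove that in every protocol with $r\le\log(2/\delta)$ rounds, for every Boolean property of the output, a rushing adversary can fix the value of the property except with probability $2^{-\Omega(r\delta^{-1/(r+1)})}$. Messages may have any length and distribution, and the attack only uses messages that honest parties could have sent. The bound is optimal up to the constant in the exponent and an additive $\log^*m-\log^*(1/\delta)+O(1)$ in the number of rounds.

In particular, full-information coin flipping and leader election against any dishonest minority, with a suitable inverse-polynomial success probability, take $\Theta(\log m)$ rounds. The lower bound holds for every inverse polynomial. For protocols with any number of rounds we bound the success probability by $O(\delta)$, improving Feige's bound of $\delta^{1-o(1)}$.
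\end{abstract}

\tableofcontents

\section{Introduction}

A model trained jointly by $m$ parties is a function of the messages they exchange. Any yes/no property of the model, such as its prediction on a given test point, is therefore a random bit that the parties generate together. A minimal requirement of robustness is that no dishonest minority can fix this bit.

\paragraph{Multi-party poisoning.}
Mahloujifar, Mahmoody and Mohammed \cite{MMM19} asked how much power poisoning has against \emph{every} multi-party learning protocol. They showed that $k$ statically corrupted parties can raise the probability of any property from $\mu$ to essentially $\mu^{1-k/m}$. For a balanced property and $k<m/2$, this is less than $0.71$. Their proof treats the learning process as a coin-flipping protocol in the full-information model of Ben-Or and Linial \cite{BL85}, where all communication is by broadcast.

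\paragraph{The honest-majority threshold.}
In that model, half of the parties can always force one of the two outcomes with certainty \cite{Saks89}. Below this threshold there are protocols in which both outcomes keep a positive probability \cite{AN93,BN00,RZ01,Fei99}. Call a protocol \emph{$\eps$-secure} if each outcome has probability at least $\eps$ under every attack, and write $k=(1-\delta)m/2$.

Feige \cite{Fei99} achieved $\eps=\Omega(\delta^{1.65})$ in $\log^*m+O(\log(2/\delta))$ rounds. He also proved that $\eps=O(\delta^{1-\xi})$ for every protocol and every fixed $\xi>0$. For a bare honest majority, his protocol has inverse-polynomial security and takes $O(\log m)$ rounds. His impossibility result does not depend on the number of rounds, so it leaves open whether a few rounds could do as well. With private channels, constantly many rounds do suffice \cite{RB89}. This raises the following question.
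\begin{quote}
\emph{How much security can an honest majority achieve in $r$ rounds of public communication?}
\end{quote}

\subsection{Our Contribution}

We answer the question up to a constant factor in $\log(1/\eps)$ and a small additive term in $r$. The formal statements are Theorems \ref{thm:attack} and \ref{thm:protocol}.

\begin{theorem}[Rounds versus security--\textbf{informal}]\label{thm:informal}
Suppose that $(1-\delta)m/2$ of the $m$ parties may be corrupted. Every $\eps$-secure protocol has $\eps\le2\delta$. If it has $r\le\log(2/\delta)$ rounds, then
\[
\log(1/\eps)=\Omega\big(r\,\delta^{-1/(r+1)}\big).
\]
Conversely, $\log(1/\eps)=O(d\,\delta^{-1/d})$ is achievable in $d+\log^*m-\log^*(1/\delta)+O(1)$ rounds.
\end{theorem}

\paragraph{Example.}
Let $m=2k+1$. In any five-round learning protocol, some $k$ parties can fix the binary prediction on a given test point except with probability $2^{-\Omega(m^{1/6})}$. Feige's bound leaves a failure probability of $m^{-1+o(1)}$.

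\paragraph{The round complexity of optimal resilience.}
When $m=2k+1$, the additive term is a constant. Inverse-polynomial security then needs $\Omega(\log m)$ rounds, so Feige's protocol is round-optimal up to a constant factor. More generally, for $\lambda$ between a large multiple of $\log m$ and $m$, security $2^{-\lambda}$ takes
\[
\Theta\Big(\frac{\log m}{\log(\lambda/\log m)}\Big)
\]
rounds. The same holds for electing an honest leader with probability $2^{-\lambda}$.

\paragraph{Scope of the attack.}
Like the attack of \cite{MMM19}, ours is universal and static, and it sends only messages in the support of the honest distributions. If honest messages are correctly labeled examples, it is a clean-label attack. There are three differences.
\begin{itemize}
\item The adversary is \emph{rushing}: it sees the honest messages of a round before sending its own. This is the standard convention when parties speak simultaneously. Without it, parity is a perfect one-round coin.
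\item The value that is forced depends on the protocol. This is unavoidable. If each party raises an alarm with probability $1-2^{-1/m}$, then ``no alarm'' has probability $1/2$, and no minority can raise it above $1/\sqrt2$.
\item The attack is information-theoretic. We make no claim about its running time.
\end{itemize}
We do not determine the constant factor in $\log(1/\eps)$. In particular, with unboundedly many rounds the exponent of $\delta$ remains between $1$ and $1.65$.

\paragraph{Further Related Work.}
Earlier round lower bounds concern small coalitions and constant error. For one-bit messages, the theorem of Kahn, Kalai and Linial \cite{KKL88} rules out one round against linear coalitions, and Russell, Saks and Zuckerman \cite{RSZ02} proved that $\Omega(\log^*m)$ rounds are needed. This was extended to biased bits \cite{FHHHZ19}, and sharpened to $\log^*m-O(1)$ for short messages \cite{CGRS25}. For messages of unrestricted length, one round was ruled out only recently \cite{CG26,Fri26}. These results need fewer corruptions than ours, but none of them gives more than $\log^*m$ rounds. Sanghvi and Vadhan \cite{SV08} proved a $\log^*$ lower bound for the different task of two-party random selection. For adaptive corruptions, see Haitner and Karidi-Heller \cite{HK20}.

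Our trade-off has the same form as the size--depth trade-offs for monotone circuits computing majority \cite{Bop86} and for bounded-depth formulas \cite{Ros18}. Those bounds do not apply directly here. A round has unboundedly many possible continuations, and the input itself (the set of honest parties) decides who controls each message.

\subsection{Technical Overview}

For a set $H$ of honest parties, let $v^c(H)$ be the probability of outcome $c$ that $H$ is guaranteed. Once the protocol has ended, $v^0(H)$ and $v^1(H')$ cannot both be positive. We construct a transcript, round by round, along which both stay positive for many pairs $(H,H')$ with a small overlap.

\paragraph{Centers and neighbors.}
We maintain a random set $H$, the \emph{center}, that can still obtain some outcome $c$. Its \emph{neighbors} are the sets $\ol H\cup B$, where $B$ is a random $\eta$-fraction of $H$. We require that at least half of the neighbors can still obtain $1-c$. Initially this holds with $\eta=4\delta$.

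It is cheap to choose the messages of $H$ in favor of $c$. Doing so reveals few bits about $H$, and each bit is paid for by an increase in $v^c(H)$. But we must also choose messages that suit the neighbors, and different neighbors want different messages.

\paragraph{Exchanging roles.}
We therefore make a neighbor into the new center. For this we need to return from $H\sm B$ to a set that can obtain $c$ by adding \emph{random} parties, at some larger rate $K\eta$. Lemma \ref{lem:return} shows that if this often fails, then erasing a random $K\eta$-fraction of the coordinates of $H$ removes $\Omega(K)$ bits of its entropy deficit. So we measure the deficit after a random erasure, and each increase of $\eta$ by a factor $K$ consumes $\Omega(K)$ bits. The total supply of bits is $O(\log(1/\eps)+r)$, while the factors must multiply to about $1/\delta$. The AM-GM inequality gives the bound.

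Alternating between two sides, and using unpredictability to pass from one to the other, are ideas from top-down circuit lower bounds \cite{HJP95,MW19}. The closest to ours is the use of mirror sets by G\"o\"os, Riazanov, Sofronova and Sokolov \cite{GRSS23}. Here monotonicity and the erased deficit allow the exchange to be repeated any number of times.

\paragraph{Parties in the overlap.}
A party in $H\cap H'$ must send one message that serves both sides. After the exchange, the overlap is a sparse random subset of the new center. The new center can bias its messages as it needs to, and by Shearer's inequality the messages in the overlap still look honest. Nothing in the argument depends on the length of a message.

\section{Poisoning in Few Rounds: Definitions and Main Results}

\paragraph{Notation.}
Logarithms, entropies and KL divergences are in base $2$. For $H\se[m]$, let $\ol H=[m]\sm H$. We write $B\se_\eta H$ for a random subset that contains each element of $H$ independently with probability $\eta$, and $\mu_p$ for the distribution of $G\se_p[m]$. A family of sets is an \emph{up-set} if it is closed under taking supersets. Throughout, $k$ is an integer with $0\le k<m/2$, and $\delta=1-2k/m$. Note that $\delta m$ is a positive integer.

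\begin{definition}[Protocols]
An $r$-round, $m$-party protocol specifies a finitely supported distribution $\dist_i(\tau)$ for each party $i$ and each transcript $\tau$ of fewer than $r$ rounds. In the next round the parties independently sample $x_i\gets\dist_i(\tau)$ and broadcast the results. The transcript becomes $\tau x$, where $x=(x_1,\dots,x_m)$. A complete transcript $\tau$ determines an outcome $f(\tau)\in\{0,1\}$.
\end{definition}

In a learning protocol, $f$ applies the aggregator to the transcript and evaluates a property of the resulting hypothesis. The messages may be examples, gradients or local models.

\begin{definition}[Attacks and security]
An attack fixes a set $H$ of honest parties before the protocol starts. In each round it sees $x_H$ and then chooses $x_i\in\Supp(\dist_i(\tau))$ for every $i\notin H$. The protocol is \emph{$(k,\eps)$-secure} if both outcomes have probability at least $\eps>0$ under every attack with $|H|\ge m-k$.
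\end{definition}

Thus, if a protocol is not $(k,\eps)$-secure, then some $k$ parties force a fixed outcome with probability more than $1-\eps$.

\begin{remark}[Private state]
Parties with independent private data and coins are covered. Take $\dist_i(\tau)$ to be the conditional distribution of the next message of party $i$ given $\tau$. The private states of the honest parties remain independent given the transcript.
\end{remark}

\begin{theorem}[Power of a dishonest minority]\label{thm:attack}
There is an absolute constant $c_0>0$ such that every $r$-round $(k,\eps)$-secure protocol satisfies the following.
\begin{enumerate}
\item $\eps\le 2\delta/(1+3\delta)$.
\item If $r\le\log(2/\delta)$, then $\log(1/\eps)\ge c_0\,r\,\delta^{-1/(r+1)}$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Matching protocols]\label{thm:protocol}
There is an absolute constant $C_0\ge1$ such that the following $(k,\eps)$-secure protocols exist.
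\begin{enumerate}
\item For every integer $d\ge1$, a protocol with at most $d+\log^*m-\log^*(1/\delta)+C_0$ rounds and $\log(1/\eps)\le C_0\,d\,\delta^{-1/d}$.
\item For every integer $r\ge1$, a protocol with $r$ rounds and $\log(1/\eps)\le r\lceil m^{1/r}\rceil\log(m+1)$.
\end{enumerate}
\end{theorem}

For $m=2k+1$ and constant $r$, the optimal value of $\log(1/\eps)$ therefore lies between $\Omega(m^{1/(r+1)})$ and $O(m^{1/r}\log m)$.

\begin{corollary}[Round complexity]\label{cor:rounds}
Let $\ell=\log(2/\delta)$ and $\lambda\ge2\ell$, and put $q=\ell/\log(\lambda/\ell)$. Every $(k,2^{-\lambda})$-secure protocol has $\Omega(q)$ rounds. If $\lambda\ge4C_0^2\ell$, then there is such a protocol with $O(q+1)+\log^*m-\log^*(1/\delta)$ rounds.
\end{corollary}
\begin{proof}
A secure protocol has $r\ge1$ rounds. If $r>\ell$, then $r>q$. Otherwise put $y=\ell/(r+1)$, so that $r\ge\ell/(2y)$ and $\delta^{-1/(r+1)}\ge2^y/2$. Theorem \ref{thm:attack} gives $2^y/y\le4\lambda/(c_0\ell)$. Hence $y=O(\log(\lambda/\ell))$, and $r=\Omega(q)$.

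For the upper bound take $d=\lceil2q\rceil\le2\ell$. Then $C_0d\delta^{-1/d}\le2C_0\sqrt{\lambda\ell}\le\lambda$.
\end{proof}

\paragraph{Leader election.}
A protocol that elects an honest leader with probability $\eps$ becomes $(k,\eps/2)$-secure if the leader flips a coin in one more round. So our lower bounds apply to leader election, and in particular its success probability is at most $4\delta$. The protocol in Part 1 of Theorem \ref{thm:protocol} is itself obtained from a leader election in this way.

\section{Multi-Party Poisoning via Exchanging Roles}

Fix a protocol. Let $v^c_\tau(H)$ be the least probability of outcome $c$ over all attacks that start from transcript $\tau$ with honest set $H$. It equals $1[f(\tau)=c]$ if $\tau$ is complete. Otherwise,
\begin{equation}\label{eq:value}
v^c_\tau(H)=\Ex_{x_H}\ \min_{x_{\ol H}}\ v^c_{\tau x}(H).
\end{equation}
By induction, $v^c_\tau(H)$ is nondecreasing in $H$.

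\begin{definition}[Erased deficit]
For a random set $\HH\se[m]$, $p\in(0,1)$ and $t\in[0,1]$, let
\[
D_p(\HH,t)=\Ex_{T\se_{1-t}[m]}\KL\big(\HH\cap T\,\big\|\,\mu_p^T\big),
\]
where $\mu_p^T$ is the distribution of $G\se_pT$.
\end{definition}

The erased deficit is nonnegative, nonincreasing in $t$, and at most $\KL(\HH\|\mu_p)$.

\begin{definition}[Configurations]\label{def:config}
A \emph{configuration} at transcript $\tau$ consists of an outcome $c$, a \emph{scale} $0<\eta<1/64$, a number $p$ with $|p-1/2|\le\eta$, numbers $a,b$, and a random set $\HH$, such that every $H\in\Supp(\HH)$ satisfies
\begin{align}
v^c_\tau(H)&\ge2^{-a},\label{eq:center}\\
\Pr_{B\se_\eta H}\big[v^{1-c}_\tau(\ol H\cup B)\ge2^{-b}\big]&\ge1/2.\label{eq:neighbor}
\end{align}
Its \emph{potential} is $\Phi=D_p(\HH,\eta)+5(a+b)$.
\end{definition}

Since values are at most $1$, every configuration has $a,b\ge0$. There is no configuration at a complete transcript, because one of $v^0_\tau,v^1_\tau$ is then identically zero. The following is our main technical result.

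\begin{theorem}[Configurations have large potential]\label{thm:main}
A configuration of scale $\eta$, at a transcript with $r$ rounds remaining, has
\[
\Phi\ \ge\ \frac{r+1}{1024}\,(64\eta)^{-1/(r+1)}-36r.
\]
\end{theorem}

\subsection{Warm up: Any Number of Rounds}

We first prove Part 1 of Theorem \ref{thm:attack}. The argument is a martingale version of Khrapchenko's counting argument for formulas \cite{Khr71}.

Split each round into $m$ steps in which the parties speak one at a time, with unchanged distributions. An attack on the new protocol is also an attack on the old one. So we may assume that one party speaks in each round.

Let $(H,H')$ be a uniformly random pair of sets of size $m-k$ with $H\cup H'=[m]$. Given either set, $H\cap H'$ is a uniformly random subset of it of size $\delta m$. So each of its elements lies in the other set with probability $\theta=2\delta/(1+\delta)$. We claim that for every $\tau$, and all functions $0\le F\le v^0_\tau$ and $0\le G\le v^1_\tau$,
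\begin{equation}\label{eq:warm}
\Psi(F,G):=\Ex_{H,H'}\Big[F(H)G(H')-\frac\theta2F(H)(1-F(H))-\frac\theta2G(H')(1-G(H'))\Big]\le0.
\end{equation}
At a complete transcript this holds because $F=0$ or $G=0$.

Otherwise, let party $i$ send the next message $x$. Define
\[
F_x(H)=\begin{cases}F(H)\,v^0_{\tau x}(H)/v^0_\tau(H)&\text{if $i\in H$ and $F(H)>0$,}\\ F(H)&\text{otherwise,}\end{cases}
\]
and define $G_x$ in the same way from $v^1$. By \eqref{eq:value}, we have $F_x\le v^0_{\tau x}$ and $\Ex_xF_x=F$, and likewise for $G$. Hence
\[
\Ex_x\Psi(F_x,G_x)-\Psi(F,G)=\Ex_{H,H'}\Big[\operatorname{Cov}_x\big(F_x(H),G_x(H')\big)+\frac\theta2\Var_xF_x(H)+\frac\theta2\Var_xG_x(H')\Big].
\]
The covariance vanishes unless $i\in H\cap H'$, and it is always at least $-\frac12(\Var_xF_x(H)+\Var_xG_x(H'))$. Given either set, the event $i\in H\cap H'$ has probability at most $\theta$. So the right side is nonnegative, and \eqref{eq:warm} follows by backward induction.

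At the empty transcript take $F=G=\eps$. This gives $\eps^2\le\theta\eps(1-\eps)$, that is, $\eps\le2\delta/(1+3\delta)$. \qed

\subsection{Proving Theorem \ref{thm:main}}

\subsubsection{Properties of the Erased Deficit}

\begin{lemma}[Cost of conditioning]\label{lem:cost}
Fix $p$ and $t$, and write $D(\cdot)=D_p(\cdot,t)$.
\begin{enumerate}
\item[(a)] If $Z$ is a function of $\HH$ with positive integer values, then some value $z$ satisfies $D(\HH\mid Z=z)\le D(\HH)+z$.
\item[(b)] Suppose that, given $\HH=H$, we sample $x$ from a fixed distribution conditioned on an event $E_H$ of probability at least $2^{-s}$. Then $D(\HH)\le\Ex_xD(\HH\mid x)\le D(\HH)+s$.
\item[(c)] Suppose that, given $\HH=H$, we sample $B\se_\eta H$ conditioned on an event $E_H$ of probability at least $2^{-s}$. Let $\HH'=\ol H\cup B$ and $p'=1-p+p\eta$. Then $D_{p'}(\HH',t)\le D(\HH)+s$.
\end{enumerate}
\end{lemma}
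\begin{proof}
For any random variable $Z$ we have $\Ex_ZD(\HH\mid Z)-D(\HH)=\Ex_TI(\HH\cap T;Z)$, which lies between $0$ and $I(\HH;Z)$. In (a), the entropy of $Z$ is at most $\Ex Z$, because $\sum_{z\ge1}2^{-z}=1$. Averaging over $z$ gives the claim. In (b), the distribution of $x$ given $H$ has divergence at most $s$ from the fixed distribution, so $I(\HH;x)\le s$.

For (c), let $N$ be the channel $H\mapsto\ol H\cup B$ with $B$ unconditioned. It acts independently on the coordinates and maps $\mu_p$ to $\mu_{p'}$. Given $\HH=H$, the divergence of $\HH'$ from $N(H)$ is at most $s$. Fix $T$. By data processing and convexity, given $\HH\cap T$, the divergence of $\HH'\cap T$ from the output of $N$ on the coordinates $T$ is also at most $s$. The chain rule and data processing now give
\[
\KL(\HH'\cap T\|\mu_{p'}^T)\le\KL(\HH\cap T\|\mu_p^T)+s.
\]
Average over $T$.
\end{proof}

\begin{lemma}[Returning to an up-set]\label{lem:return}
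Let $\HH$ be supported in an up-set $\cF$, let $p\le3/4$, and let $n\ge1$ be an integer with $n\eta\le1$. Sample $H\gets\HH$, then independently $B\se_\eta H$ and $R\se_{n\eta}\ol H$, and put $\varphi=\Pr[(H\sm B)\cup R\notin\cF]$. Then
\[
D_p(\HH,n\eta)\le D_p(\HH,\eta)-\Big\lfloor\frac{n-1}4\Big\rfloor\varphi.
\]
\end{lemma}
\begin{proof}
Let $\rho=\eta/(1-p)\le4\eta$. By telescoping, it suffices to prove $D_p(\HH,t)-D_p(\HH,t+\rho)\ge\varphi$ whenever $t+\rho\le n\eta$.

Independently of $H$, place each coordinate in $S$, $A$ or $T$ with probabilities $t$, $\rho$ and $1-t-\rho$. Let $G\se_pA$. Call $G$ \emph{possible} if some $H^*\in\Supp(\HH)$ has $H^*\cap T=H\cap T$ and $H^*\cap A=G$.

By the chain rule, $D_p(\HH,t)-D_p(\HH,t+\rho)$ is the expected divergence from $\mu_p^A$ of the conditional distribution of $\HH\cap A$ given $\HH\cap T$. That distribution is supported on the possible sets. A distribution supported on a set of reference measure $u$ has divergence at least $\log(1/u)\ge1-u$. Therefore
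\[
D_p(\HH,t)-D_p(\HH,t+\rho)\ge\Pr[G\text{ is not possible}].
\]

Now put $B=(H\cap A)\sm G$ and $R'=(S\cup A)\sm H$. Given $H$, these sets are independent, with $B\se_\eta H$ and $R'\se_{t+\rho}\ol H$. The set $(H\sm B)\cup R'$ contains $H\cap T$, $G$ and $S$. So if $G$ is possible, then this set contains $H^*$ and belongs to $\cF$. Hence
\[
\Pr[G\text{ is not possible}]\ge\Pr[(H\sm B)\cup R'\notin\cF]\ge\varphi,
\]
where the last step uses $t+\rho\le n\eta$ and the fact that $\cF$ is an up-set.
\end{proof}

\subsubsection{Passing One Round}

\begin{lemma}[One round]\label{lem:round}
Suppose there is a configuration of scale $\eta$ and potential $\Phi$ at an incomplete transcript $\tau$. Then at least one of the following holds.
\begin{itemize}
\item[(i)] There are $K,l\ge1$ with $Kl\eta\ge1/64$ and $K+l\le1024(\Phi+35)$.
\item[(ii)] For some $K\ge2$ and some $x$, there is a configuration at $\tau x$ of scale $K\eta$ and potential at most $\Phi+35-K/1024$.
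\end{itemize}
\end{lemma}
\begin{proof}
Use the notation of Definition \ref{def:config}, and let $D=D_p(\HH,\eta)$. The \emph{honest probability} of a set of messages is its probability under the product of the distributions $\dist_i(\tau)$.

\medskip\noindent\emph{Step 1: messages that favor $c$.}
Apply Lemma \ref{lem:level} to \eqref{eq:value} and \eqref{eq:center}. For each $H\in\Supp(\HH)$ we get an integer $j\ge1$ and a set $E_H$ of messages $x_H$, of honest probability at least $4^{-j}$, such that
\[
v^c_{\tau x}(H)\ge2^{-(a-j+2)}\qquad\text{whenever }x_H\in E_H.
\]
In particular $j\le a+2$. By Lemma \ref{lem:cost}(a), we may condition $\HH$ on one value of $j$ so that $D_p(\HH,\eta)\le D+j$.

For a full message vector $x$, define
\[
\cF_x=\big\{G\se[m]:\ v^c_{\tau y}(G)\ge2^{-(a-j+2)}\text{ for every $y$ with }y_G=x_G\big\}.
\]
This is an up-set, and whether $G\in\cF_x$ depends only on $x_G$. Moreover, $x_H\in E_H$ implies $H\in\cF_x$. Let $P_H$ be the honest distribution of $x$ conditioned on $x_H\in E_H$.

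\medskip\noindent\emph{Step 2: choosing the new scale.}
Define
\[
\fail_s(H)=\Pr\big[(H\sm B)\cup R\notin\cF_x\big],
\]
where $x\gets P_H$, $B\se_\eta H$ and $R\se_s\ol H$ are independent. Let $K(H)$ be the least power of two $K\ge2$ for which $K\eta\ge1/64$ or $\fail_{K\eta}(H)\le1/64$. Apply Lemma \ref{lem:cost}(a) to $\log K(H)$, and condition $\HH$ on one value $K$ so that
\[
D_p(\HH,\eta)\le D+j+\log K.
\]
Put $\eta'=K\eta$, and note that $\eta'<1/32$.

Suppose that $K\ge4$. Then every remaining $H$ has $\fail_{\eta'/2}(H)>1/64$. Sample $H\gets\HH$ and $x\gets P_H$. For each $x$, the random set $(\HH\mid x)$ is supported in $\cF_x$. Apply Lemma \ref{lem:return} to it with $n=K/2$, and average over $x$. Together with both inequalities of Lemma \ref{lem:cost}(b), this gives
\begin{align*}
D_p(\HH,\eta')&\le\Ex_xD_p(\HH\mid x,\eta'/2)\\
&\le\Ex_xD_p(\HH\mid x,\eta)-\frac{K/8-1}{64}\ \le\ D_p(\HH,\eta)+2j-\frac K{512}+1.
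\end{align*}
The inequality between the first and last terms also holds trivially for $K=2$. Since $\log K\le K/1024+10$, in both cases
\begin{equation}\label{eq:drop}
0\le D_p(\HH,\eta')\le D+3j+11-K/1024.
\end{equation}
In particular $K/1024\le D+3a+17$. If $\eta'\ge1/64$, then (i) holds with $l=1$. So assume that $\eta'<1/64$. Every remaining $H$ then has $\fail_{\eta'}(H)\le1/64$.

\medskip\noindent\emph{Step 3: a neighbor becomes the center.}
Given $H$, call $B\se H$ \emph{good} if
\[
v^{1-c}_\tau(\ol H\cup B)\ge2^{-b}\qquad\text{and}\qquad\Pr_{x\gets P_H,\ R\se_{\eta'}\ol H}\big[(H\sm B)\cup R\notin\cF_x\big]\le\frac1{16}.
\]
By \eqref{eq:neighbor} and Markov's inequality, $B\se_\eta H$ is good with probability at least $1/4$. Sample $H\gets\HH$, then sample $B$ conditioned on being good, and let $\HH'=\ol H\cup B$. With $p'=1-p+p\eta$, Lemma \ref{lem:cost}(c) gives
\begin{equation}\label{eq:swap}
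D_{p'}(\HH',\eta')\le D_p(\HH,\eta')+2.
\end{equation}
Also $|p'-1/2|\le2\eta\le\eta'$.

For $H'\in\Supp(\HH')$, define
\[
\miss(H',x)=\Pr_{R\se_{\eta'}H'}\big[\ol{H'}\cup R\notin\cF_x\big].
\]
Let $Q_{H'}$ be the set of messages $x_{\ol{H'}}$ for which the average of $\miss(H',x)$ over honest $x_{H'}$ is at most $1/8$. We claim that
\begin{equation}\label{eq:Q}
Q_{H'}\text{ has honest probability at least }4^{-j}/2.
\end{equation}
To see this, write $H'=\ol H\cup B$ with $B$ good for $H$, so that $\ol{H'}=H\sm B$. For $R\se\ol H$, the event $\ol{H'}\cup R\notin\cF_x$ does not depend on $x_B$. Under $P_H$, the messages $x_{\ol H}$ are honest and independent of $x_H$. By Markov's inequality, with $P_H$-probability at least $1/2$ over $x_{\ol{H'}}$, this event has probability at most $1/8$ over honest $x_{H'}$ and $R\se_{\eta'}\ol H$. Sampling $R$ from the larger set $H'$ can only lower that probability, since $\cF_x$ is an up-set. So $Q_{H'}$ has $P_H$-probability at least $1/2$. The density of $P_H$ with respect to the honest distribution is at most $4^j$, and \eqref{eq:Q} follows.

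\medskip\noindent\emph{Step 4: messages that favor $1-c$.}
As in Step 1, each $H'\in\Supp(\HH')$ has an integer $1\le l\le b+2$ and a set $E'_{H'}$ of messages $x_{H'}$, of honest probability at least $4^{-l}$, such that
\[
v^{1-c}_{\tau x}(H')\ge2^{-(b-l+2)}\qquad\text{whenever }x_{H'}\in E'_{H'}.
\]
Condition $\HH'$ on one value of $l$, increasing $D_{p'}(\HH',\eta')$ by at most $l$. If $l\eta'\ge1/64$, then (i) holds, because $(K+l)/1024\le D+3a+b+19\le\Phi+35$. So assume that $l\eta'<1/64$.

Fix $H'$ and $x_{\ol{H'}}\in Q_{H'}$. Sample $x_{H'}$ honestly, conditioned on $E'_{H'}$. Its divergence from the honest distribution is at most $2l$. By Lemma \ref{lem:shearer}, for $R\se_{\eta'}H'$ the expected statistical distance of $x_R$ from its honest distribution is at most $\sqrt{l\eta'}<1/8$. For each $R$, the event $\ol{H'}\cup R\notin\cF_x$ now depends only on $x_R$. Hence
\[
\Ex\miss(H',x)\le1/8+1/8=1/4,
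\]
and $\miss(H',x)\le1/2$ with probability at least $1/2$. Together with \eqref{eq:Q}, this shows that
\[
\Gamma_{H'}=\big\{x:\ x_{H'}\in E'_{H'}\text{ and }\miss(H',x)\le1/2\big\}
\]
has honest probability at least $4^{-j-l-1}$.

\medskip\noindent\emph{Step 5: fixing the round.}
Sample $H'\gets\HH'$, and then sample $x$ honestly, conditioned on $\Gamma_{H'}$. By Lemma \ref{lem:cost}(b), conditioning $\HH'$ on some value of $x$ increases its erased deficit by at most $2j+2l+2$. Fix this $x$ and let $\HH''=(\HH'\mid x)$. Every $H'\in\Supp(\HH'')$ has $x\in\Gamma_{H'}$, and so
\[
v^{1-c}_{\tau x}(H')\ge2^{-(b-l+2)},\qquad\Pr_{R\se_{\eta'}H'}\big[v^c_{\tau x}(\ol{H'}\cup R)\ge2^{-(a-j+2)}\big]\ge1/2.
\]
Thus the outcome $1-c$, the scale $\eta'$, the numbers $p'$, $b-l+2$ and $a-j+2$, and the set $\HH''$ form a configuration at $\tau x$. By \eqref{eq:drop}, \eqref{eq:swap} and the last two conditionings,
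\[
D_{p'}(\HH'',\eta')\le D+5j+3l+15-K/1024.
\]
Adding $5(a+b-j-l+4)$ shows that the new potential is at most $\Phi+35-K/1024$. This is (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Lemma \ref{lem:round} repeatedly until (i) holds. There is no configuration at a complete transcript, so this happens after $t\le r-1$ uses of (ii), with factors $K_1,\dots,K_t$. We obtain $t+2\le r+1$ numbers, each at least $1$, with
\[
K_1\cdots K_t\cdot K\cdot l\ge\frac1{64\eta},\qquad K_1+\dots+K_t+K+l\le1024(\Phi+35r).
\]
Append ones until there are $r+1$ numbers. Their sum is at most $1024(\Phi+36r)$. By the AM-GM inequality, it is at least $(r+1)(64\eta)^{-1/(r+1)}$.
\end{proof}

\subsection{Obtaining the Attack: Proof of Theorem \ref{thm:attack} using Theorem \ref{thm:main}}

It remains to prove Part 2. Let $\lambda=\log(1/\eps)$. Part 1 gives $\lambda\ge1$ and
\begin{equation}\label{eq:small}
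r\le\log(2/\delta)\le\lambda+2\le3\lambda.
\end{equation}
If $\delta\ge1/256$, then $r\delta^{-1/(r+1)}$ is bounded by a constant and we are done. So assume that $\delta<1/256$.

We construct a configuration at the empty transcript. Let $h=m-k$, $p=h/m$, $\eta=4\delta$, $c=0$ and $a=b=\lambda$. Note that $|p-1/2|=\delta/2\le\eta<1/64$. Let $\HH$ have distribution $\mu_p$ conditioned on $h\le|H|\le h+\delta m$.

The integer $h$ is the mean of $|H|$ under $\mu_p$, so it is also a median and a mode. The probabilities of the sizes $h,h+1,\dots,m$ are therefore nonincreasing and sum to at least $1/2$. We have kept an initial segment containing at least a $\delta$-fraction of these sizes. So the event on which we conditioned has probability at least $\delta/2$, and
\[
\Phi\le\log(2/\delta)+10\lambda\le13\lambda.
\]

Condition \eqref{eq:center} holds because $|H|\ge h$. For $B\se_\eta H$, the size $|B|$ is binomial, with mean at least the integer $2\delta m$. So $|B|\ge2\delta m$ with probability at least $1/2$. In that case
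\[
|\ol H\cup B|\ge(k-\delta m)+2\delta m=h,
\]
which gives \eqref{eq:neighbor}.

Theorem \ref{thm:main} and \eqref{eq:small} now yield
\[
(r+1)(256\delta)^{-1/(r+1)}\le1024(13\lambda+36r)\le1024\cdot121\,\lambda.
\]
Since $256^{1/(r+1)}\le16$, Part 2 follows. \qed

\section{Matching Protocols: Proof of Theorem \ref{thm:protocol}}

This section combines known ingredients. We follow Feige \cite{Fei99} in using lightest-bin elections followed by a two-player game on a monotone formula. The formula comes from Valiant's amplification method \cite{Val84}, with large fan-in as in \cite{Ajt83,OW07,Ama09}. We give the details because we need the whole range of depths. An illegal message is always replaced by a fixed legal one.

\subsection{Committees and Formulas}

\begin{lemma}[Shrinking a committee]\label{lem:bins}
There is a constant $w_0\ge100$ such that the following holds for every integer $W\ge w_0$. A committee of $s$ parties with honest fraction at least $\alpha\ge1/2$ can elect, in $\max\{0,\log^*s-\log^*W\}+O(1)$ rounds, a subcommittee of at most $W^5$ parties. Except with probability $3/W$, its honest fraction is at least $\alpha-6/W$.
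\end{lemma}
\begin{proof}
While $s>W^5$, put $w=\max\{W,\lceil\log s\rceil\}$, so that $w^5\le s\le2^w$. Each member announces one of $\lceil s/w^4\rceil$ bins uniformly at random. The lightest bin has at most $w^4$ members. Pad it to exactly $w^4$ members, and make it the new committee.

Suppose that the current honest fraction is $\beta\ge1/3$. The expected number of honest members in a bin is at least $\beta w^4(1-1/w)\ge w^4/4$. By the Chernoff bound, except with probability $2^we^{-w^2/8}\le1/w$, every bin receives at least a $(1-1/w)$-fraction of its expectation. The honest fraction then drops by at most $2/w$.

After a round with parameter $w$, the next parameter, if there is one, is either $W$ or $\lceil4\log w\rceil$. A round with parameter $W$ is the last. In the other case $w$ is at least halved, and $\log^*(w/10)$ drops by at least one. This gives the bound on the number of rounds, and shows that the sum of $1/w$ over all rounds is at most $3/W$. In particular, the honest fraction stays above $1/3$ as long as no round fails.
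\end{proof}

\begin{lemma}[Formulas for a gap]\label{lem:formula}
Let $0<\beta\le1/2$, let $d\ge1$ be an integer, and put $K=\beta^{-1/d}$. There is a monotone formula on $n$ variables that accepts every set of density at least $1/2+\beta$ and rejects every set of density at most $1/2-\beta$. It has $d+3$ layers, each with a single gate type and fan-in, and the product of the fan-ins is $2^{O(dK)}n^{O(1)}$.
\end{lemma}
\begin{proof}
Call a random formula \emph{$(u,g)$-good} if it outputs $1$ with probability at least $e^{-u}$ on each input of one of the two classes, and with probability at most $e^{-u-g}$ on each input of the other. We may always decrease $g$. A uniformly random variable is $(\ln2,\beta)$-good.

Suppose that a formula is $(u,g)$-good with $u\ge\ln2$, and let $\Lambda\ge1$. Put $z=-\ln(1-e^{-u-g})\le1$. Take the NOR of $w=\lceil\Lambda/z\rceil\le(\Lambda+1)e^{u+g}$ independent copies. Since $-\ln(1-q)/q$ increases with $q$, the result is $(u',u'(e^g-1))$-good, where $u'=wz\in[\Lambda,\Lambda+1]$. In particular, $g$ is multiplied by at least $\Lambda$.

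Apply this step $d$ times with $\Lambda=K$, capping $g$ at $1$. Each fan-in is $2^{O(K)}$, and at the end $g=1$. Apply it with $\Lambda=\ln(8n)$, and set $g=\ln(8n)$. Then apply it with $\Lambda=1$. These two fan-ins are $2^{O(K)}\ln(8n)$ and $O(n^2)$. The formula now outputs $1$ with probability at least $e^{-2}$ on one class and at most $e^{-8n}$ on the other.

Finally, take the NOR of $8n$ copies. It outputs $0$ on the first class and $1$ on the second, except with probability less than $2^{-n}$ on each input. So some fixed formula separates the classes. By De Morgan's laws, this formula or its negation is a layered AND/OR formula in unnegated variables. Being monotone, that formula accepts the denser class.
\end{proof}

\subsection{The Protocols}

\begin{construction}[Electing a leader]\label{const:leader}
Let $d\ge1$.
\begin{enumerate}
\item Apply Lemma \ref{lem:bins} to all parties, with $W=\max\{w_0,\lceil24/\delta\rceil\}$. This gives a committee $N$ of size $n=(2/\delta)^{O(1)}$.
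\item Apply Lemma \ref{lem:bins} to $N$, with $W=\max\{w_0,\lceil\log^{1/5}(2/\delta)\rceil\}$. This gives a committee of size $s=O(\log(2/\delta))$.
\item Each of these $s$ parties announces one of $b=\lfloor s/3\rfloor+1$ bins uniformly at random. The lightest bin has at most two members. Call them Alice and Bob. They coincide if the bin has one member, and are arbitrary if it is empty.
\item Let $F$ be the formula of Lemma \ref{lem:formula} on the variables $N$, with $\beta=\delta/4$. Walk from its root to a leaf, one layer per round. Alice chooses a uniformly random child at each OR gate, and Bob does so at each AND gate. The label of the leaf is the leader.
\end{enumerate}
\end{construction}

\begin{proof}[Proof of Theorem \ref{thm:protocol}, Part 1]
Step 1 takes $\log^*m-\log^*(1/\delta)+O(1)$ rounds, and the other steps take $d+O(1)$.

With constant probability, the set $H$ of honest members of $N$ has density at least $1/2+\delta/4$, and more than $s/3$ members of the second committee are honest. In that case at least $b$ of them are honest. With probability at least $b!/b^b\ge e^{-b}=(\delta/2)^{O(1)}$, every bin in Step 3 contains an honest party, and so Alice or Bob is honest.

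If Alice is honest, we use $F(H)=1$. Every child of a true AND gate is true, and some child of a true OR gate is true. Whatever Bob does, the walk reaches a leaf in $H$ with probability at least the reciprocal of the product of the fan-ins. If Bob is honest, the dual argument with $F(N\sm H)=0$ gives the same conclusion.

The leader is therefore honest with probability $2^{-O(d(4/\delta)^{1/d}+\log(2/\delta))}$. This is $2^{-O(d\delta^{-1/d})}$, since $d\delta^{-1/d}\ge d+\ln(1/\delta)$. In one more round, the leader flips the coin.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:protocol}, Part 2]
Let $K=\lceil m^{1/r}\rceil$. Maintain a number $h$ and a committee of at most $2h-1$ parties. Call the committee \emph{sound} if at least $h$ of its members are honest. Initially $h=m-k$, and the committee consists of everyone and is sound.

In each of the first $r-1$ rounds, write $h=h_1+\dots+h_b$ with $b\le K$ and $1\le h_j\le\lceil h/K\rceil$. Each member announces bin $j$ with probability $h_j/h$. Some bin $j$ has at most $2h_j-1$ members. The first such bin becomes the committee, with the number $h_j$.

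Fix $h$ honest members of a sound committee. The most likely vector of their bin counts is $(h_1,\dots,h_b)$, and there are at most $(m+1)^K$ such vectors. So the next committee is sound with probability at least $(m+1)^{-K}$.

After $r-1$ rounds we have $h\le K$. Each member now announces a uniform bit, and the outcome is $1$ exactly when at least $h$ of the bits are $1$. In a sound committee, each outcome has probability at least $2^{-K}$ under every attack. Hence the protocol is $(k,(m+1)^{-rK})$-secure.
\end{proof}

\appendix
\section{Two Standard Inequalities}

\begin{lemma}[Choosing a level]\label{lem:level}
If $Z\ge0$ and $\Ex Z\ge z>0$, then $\Pr[Z\ge2^{j-2}z]\ge4^{-j}$ for some integer $j\ge1$.
\end{lemma}
\begin{proof}
Otherwise,
\[
\Ex Z\le z/2+\sum_{j\ge1}2^{j-2}z\Pr[Z\ge2^{j-2}z]\le z/2+z/4<z.\qedhere
\]
\end{proof}

\begin{lemma}[Shearer and Pinsker]\label{lem:shearer}
Let $Q$ be a product distribution with coordinates indexed by $I$, and let $P$ satisfy $\KL(P\|Q)\le s$. For $R\se_\eta I$, the expected statistical distance between the marginals $P_R$ and $Q_R$ is at most $\sqrt{\eta s/2}$.
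\end{lemma}
\begin{proof}
Order $I$. Let $\kappa_i$ be the expected divergence from $Q_i$ of coordinate $i$ under $P$, given all earlier coordinates. By the chain rule, $\sum_i\kappa_i\le s$. By convexity, conditioning on only some of the earlier coordinates does not increase this expected divergence. So $\KL(P_R\|Q_R)\le\sum_{i\in R}\kappa_i$, whose expectation is at most $\eta s$. Apply Pinsker's inequality and then Jensen's inequality.
\end{proof}

\end{document}
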